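\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Inst}{\textit{Instance}}
\newcommand{\Sol}[1]{\mathrm{S}[#1]}
\newcommand{\BCP}{\mathrm{BCP}}
\newcommand{\NCB}{\mathrm{NCB}}
\newcommand{\CDB}{\mathrm{CDB}}
\begin{document}

\title{From Clause Recording to Chaff:\\ Three Exponential Separations\\ for SAT Solvers with Few Restarts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\pagestyle{plain}

\begin{abstract}
Dershowitz and Nadel split the engine of a modern SAT solver into four parts. They showed that, without Conflict Clause Recording, none of the other three changes the inference power of DLL by more than a polynomial. We show that once clauses are recorded, each of the three can change it exponentially, provided that restarts are rare. Solvers are compared by their shortest refutations of explicit formulas of size $N$. Boolean Constraint Propagation can raise the size of the shortest refutation from polynomial to $2^{N^{\varepsilon}}$, for a constant $\varepsilon>0$. So can 1UIP-based backjumping, when added to a solver that has the other three parts. Both lower bounds survive $\varepsilon\log N$ restarts. Non-Chronological Backtracking can give an exponential speed-up, even over a solver that is allowed $N^{\varepsilon}$ restarts. The polynomial refutations use no restarts.
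\end{abstract}

\section{Introduction}

Most complete programs for propositional satisfiability (SAT) descend from the backtracking procedure DLL~\cite{DLL}. Since GRASP~\cite{GRASP} and Chaff~\cite{Chaff}, they have combined it with four techniques: (1)~Boolean Constraint Propagation (BCP); (2)~Non-Chronological Backtracking (NCB); (3)~1UIP-based Conflict-Directed Backjumping (CDB); and (4)~Conflict Clause Recording (CCR).

These are usually presented as one mechanism. Dershowitz and Nadel~\cite{DN} made each of them a separate addition to a common skeleton, so that one can ask what each contributes. They answered this for solvers that record nothing: NCB and CDB each leave the size of the shortest refutation unchanged, and BCP costs at most a linear factor. Solvers with CCR were left to future work.

We take up that case. For $X\subseteq\{\BCP,\NCB,\CDB\}$, let $\Sol X$ be the skeleton with CCR and the enhancements in $X$, where NCB has the form used in Chaff. Then $\Sol{\BCP,\NCB,\CDB}$ is Chaff's engine, and $\Sol{\BCP,\NCB}$ is the same engine learning at the last UIP instead of the first. We regard each solver as a proof system: all heuristic choices are made optimally, and the size of a refutation is its number of decisions.

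For some constant $\varepsilon>0$, we prove the following on explicit families of formulas of size $N$ and clause width $O(\log N)$.
\begin{enumerate}
\item \emph{BCP can do exponential damage} (Theorem~\ref{th:bcp}). On one family, all four solvers without BCP have polynomial refutations. All four solvers with BCP need $2^{N^\varepsilon}$ decisions, even with $\varepsilon\log N$ restarts.
\item \emph{NCB can give an exponential gain} (Theorem~\ref{th:ncb}). For each setting of the other two enhancements, there is a family on which the solver with NCB has polynomial refutations. The solver without NCB needs $2^{N^\varepsilon}$ decisions, even with $N^{\varepsilon}$ restarts.
\item \emph{1UIP-based CDB can do exponential damage} (Theorem~\ref{th:cdb}). On one family, $\Sol{\BCP,\NCB}$ has polynomial refutations. Chaff's engine needs $2^{N^\varepsilon}$ decisions, even with $\varepsilon\log N$ restarts.
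\end{enumerate}
None of the polynomial refutations restarts. In particular, without restarts, Chaff's engine is polynomially equivalent to none of the other seven solvers.

Some limit on restarts is needed. With unlimited restarts, a solver with BCP, NCB and any asserting learning scheme p-simulates general resolution~\cite{PD,AFT}. Without restarts, simulations are known once the input is extended by suitable clauses~\cite{BKS,HBPV,BHJ,BS}. The closest of these to our work is that of Beame and Sabharwal~\cite{BS}, who imitate restarts by backjumps in an auxiliary formula. The upper bounds in items 2 and 3 use their idea, together with the absorption argument of~\cite{PD,AFT}.

A solver that may ignore conflicts p-simulates regular resolution without restarts~\cite{BHJ}. Bonet, Buss and Johannsen~\cite{BBJ} distinguish such solvers from greedy and unit-propagating ones, and give short refutations of the latter kind for particular formulas. Exponential separations are also known for solvers with specific decision or value heuristics~\cite{Vinyals,LFVPG,SVG}. Our lower bounds hold for every heuristic.

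The main work lies in these lower bounds. We add redundant clauses, called traps, to a pebbling formula~\cite{BW} that has a short ordered resolution refutation. Every stage of that refutation splits into cases, one for each literal $\ell$. While $\ell$ is assigned, a trap causes a conflict before its case can be examined. The solver therefore learns almost nothing about assignments in which $\ell$ is false, and has to start afresh after flipping $\ell$. The bounds also imply that, with few restarts, none of the eight solvers p-simulates even ordered resolution.

Section~\ref{sec:def} fixes notation, and Sect.~\ref{sec:skel} describes the solvers. Section~\ref{sec:hard} proves the lower bounds. Section~\ref{sec:enh} treats the three enhancements in turn. We end with conclusions.

\section{Definitions}
\label{sec:def}

A \emph{clause} is a set of literals, and $\square$ is the empty clause. An \emph{assignment} is a consistent set of literals. We write $\tau y$ for $\tau\cup\{y\}$, and $\lnot C$ for the assignment that negates the literals of the clause $C$. For a tuple of variables $v$ and a bit string $p$, the clause $[v\neq p]$ says that the first $|p|$ variables of $v$ do not have the values $p$. Logarithms are binary.

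A clause is \emph{unit} under $\tau$ if one of its literals is unassigned and the rest are false. \emph{Unit propagation (UP)} repeatedly adds such literals to $\tau$. It \emph{refutes} $\tau$ if it reaches a falsified clause. An assignment is \emph{closed} if it falsifies no clause and leaves none unit. UP started inside a closed assignment stays inside it. Hence UP refutes no subset of a closed assignment.

A resolution refutation is \emph{ordered} if the pivots on all its paths follow one ordering of the variables. A proof system \emph{p-simulates} another if its shortest refutations are at most polynomially longer. Two systems are \emph{polynomially equivalent} if each p-simulates the other.

\section{Recording Solver Skeleton}
\label{sec:skel}

We restate the skeleton of~\cite{DN} with parent-based CCR. The solver keeps a set $\Inst$ of input and recorded clauses, and a sequence of literals called the \emph{trail}. Each literal on the trail is \emph{left} or \emph{right}, and each right literal has a \emph{parent} clause. A \emph{block} is a left literal together with the right literals that directly follow it. The right literals before the first left one form the \emph{initial segment}. On an unsatisfiable input, the solver repeats whichever of two steps applies.

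\begin{description}
\item[Decision.] If the trail falsifies no clause of $\Inst$, append an unassigned literal as a left literal.
\item[Conflict analysis.] Otherwise, let the \emph{backtracking clause} $K$ be a falsified clause. While the trail is non-empty and its last literal $y$ is right or has $\lnot y\notin K$, do the following: if $\lnot y\in K$, replace $K$ by its resolvent with the parent of $y$; then remove $y$. If the trail becomes empty, stop with $K=\square$. Otherwise add $K$ to $\Inst$ and \emph{flip} the last literal $y$, replacing it by the right literal $\lnot y$ with parent $K$.
\end{description}

The enhancements are as follows.
\begin{description}
\item[BCP.] If some clause is unit, the decision must negate the unassigned literal of a unit clause. Such a \emph{forced} decision is flipped at once. Other decisions are \emph{free}.
\item[NCB.] Just before $y$ is flipped, the trail becomes $\rho y$, where $\rho$ is the shortest prefix that falsifies $K\setminus\{\lnot y\}$ and is followed by a left literal. This is Chaff's version, which includes the step marked optional in~\cite{DN}.
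\item[CDB.] Suppose that, after a removal in the loop, the last literal $y$ is a right literal of a block, $\lnot y\in K$, and $K$ mentions no other variable of that block. Then the whole block is replaced by $y$, which becomes left.
\end{description}

A \emph{restart}, when permitted, takes place before a decision. It empties the trail and keeps $\Inst$. The choices of decisions, unit clauses and falsified clauses are nondeterministic. Each flip uses up a left literal, so the solver records no more clauses than it makes decisions.

We prove the lower bounds in a more permissive setting. A \emph{run} starts with the empty trail and makes moves of four kinds.
\begin{description}
\item[Decide.] If the trail falsifies no input clause, append an unassigned literal as a left literal.
\item[Record.] Add to $\Inst$ a clause $C$ such that UP refutes $\lnot C$ and all literals of $C$, except possibly one, are false on the trail.
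\item[Assert.] Choose a prefix $\rho$ of the trail that falsifies no input clause, and a literal $z$, unassigned in $\rho$, such that $\rho\,\lnot z$ falsifies a clause of $\Inst$. The trail becomes $\rho z$, with $z$ right. If $\rho$ was followed by a literal $y$, the move \emph{cuts at} $y$.
\item[Restart.] Empty the trail.
\end{description}
A run is a \emph{refutation} if it records $\square$, at which point it ends. Observe that no proper prefix of the trail ever falsifies an input clause. A run is
\begin{itemize}
\item \emph{backjumping} if it cuts only at left literals;
\item \emph{chronological} if it cuts at $y$, keeping $\rho$, only when UP refutes $\rho y$;
\item \emph{propagating} if it never decides while an input clause is unit.
\end{itemize}

\begin{lemma}\label{lem:runs}
A refutation by $\Sol X$ with $D$ decisions yields a backjumping refutation with the same number of restarts and at most $D+1$ recorded clauses. This run is propagating if $\BCP\in X$, and chronological if $\NCB\notin X$.
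\end{lemma}
\begin{proof}
A forced decision and its flip form one Assert. Any other conflict analysis is a Record of the final clause $K$, followed by an Assert unless $K=\square$. The Record is legal because $K$ is false on the trail at the conflict, and UP from $\lnot K$ rederives the resolved literals from their parents until a clause is falsified.

Every cut is at a left literal. Without NCB, it is at the left literal of the block that contained the flipped literal. From there the parents propagate the flipped literal, which falsifies $K$.
\qed
\end{proof}

\section{A Formula That Needs Restarts}
\label{sec:hard}

\subsection{Pebbling with Traps}

Let $k$ be sufficiently large, and put
\[
R=\lceil\log k\rceil,\quad \delta=3(R+1),\quad m=(k+3)(R+1),\quad r=20\delta,\quad L=k^5 .
\]
The \emph{pyramid} has nodes $(i,j)$ for $0\le i\le L$ and $0\le j\le L-i$, where $i$ is the \emph{layer}. Layer $0$ consists of the \emph{sources}, and $(L,0)$ is the \emph{apex}. For $i>0$, the left and right predecessors of $(i,j)$ are $(i-1,j)$ and $(i-1,j+1)$. A \emph{path to} a node starts at a source and moves from predecessors to successors.

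Each node carries $2r$ variables, split into two \emph{halves} of $r$ variables. The total number of variables is $n=O(k^{10}\log k)$.

Choose words $\mu$ and $\lambda(\ell)$ in $\{0,1\}^r$, one for each literal $\ell$, so that these words, $0^r$ and $1^r$ have pairwise Hamming distance greater than $2\delta$. A greedy choice works: a ball of radius $2\delta=r/10$ has at most $2^{r/2}$ words, and $2^{r/2}\ge k^{30}>2n+3$. We treat the constant $0$ as an extra literal that is always false, and put $\lambda(0)=1^r$.

The words $\lambda(\ell)$, including $\lambda(0)$, are the \emph{labels}. A word is \emph{active} if it is a label or has at most $\delta$ ones. A value of a node is \emph{hot} if both halves are active, and \emph{cold} otherwise. The formula $P_k$ has the clauses
\begin{itemize}
\item $[v\ne\alpha]$, for each source $v$ and hot $\alpha$;
\item $[v\ne\alpha]\lor[u\ne\beta_1]\lor[w\ne\beta_2]$, for each node $v$ with predecessors $u,w$, hot $\alpha$ and cold $\beta_1,\beta_2$;
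\item $[\mathit{apex}\ne\beta]$, for each cold $\beta$.
\end{itemize}
Thus the apex is hot, every hot non-source has a hot predecessor, and no source is hot.

The formula $F_k$ consists of $P_k$ and the \emph{traps}
\[
\lnot\ell\ \lor\ [h_J\neq\lambda(\ell)_J],
\]
for every literal $\ell\ne0$, half $h$, and set $J$ of $r-2$ positions. Tautologies are omitted.

We also need a variant $F'_k$, in which each variable $x$ has a new \emph{twin} $x'$. It consists of $P_k$, the clauses $\lnot x\lor x'$ and $x\lor\lnot x'$, and the traps $\lnot\ell'\lor D$. Here $D$ is any clause obtained from some $[h_J\neq\lambda(\ell)_J]$ by replacing any subset of its variables by their twins. The twin of $x'$ is $x$.

In the lower bound for $F'_k$, assignments always give twins equal values. We specify them, and count their literals, by erasing primes. For $F_k$, read $\ell'=\ell$. Both formulas have size $k^{O(1)}$ and width $O(\log k)$, and can be constructed in time $k^{O(1)}$.

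A clause \emph{spells} $\lambda(\ell)$ if, with primes erased, it contains $[h\neq\lambda(\ell)]$ for some half $h$. It is \emph{blank} if it spells no label.

\begin{lemma}\label{lem:trap}
A clause recorded while a proper prefix of the trail contains $\ell'$ does not spell $\lambda(\ell)$.
\end{lemma}
\begin{proof}
Otherwise at least $r-2$ of the $r$ spelling literals are false on the trail without its last literal. That proper prefix then falsifies a trap.
\qed
\end{proof}

\subsection{Tame Assignments}

Suppose that some path to $u$ avoids a set $M$ of nodes. A node is \emph{critical for} $(u,M)$ if it lies on every such path. It remains critical when $M$ grows, as long as a path remains. The next lemma is Cook's argument about converging paths~\cite{Cook}.

\begin{lemma}\label{lem:crit}
A node critical for $(u,M)$ lies at most $|M|$ layers below $u$. Hence there are at most $|M|+1$ critical nodes.
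\end{lemma}
\begin{proof}
Let $Q$ be a path to $u$ that avoids $M$, and let $v\in Q$ lie more than $|M|$ layers below $u$. From each node of $Q$ above $v$, step to the predecessor that $Q$ does not use, and continue in the same direction down to a source.

These rays are disjoint from $Q$ and from each other. Indeed, a left ray keeps $j$ constant, while the lower part of $Q$ and the rays leaving it have larger $j$. A right ray keeps $i+j$ constant, while they have smaller $i+j$. So some ray avoids $M$. Together with the upper part of $Q$, it gives a path to $u$ that avoids $M$ and $v$.
\qed
\end{proof}

Let $M$ be a set of \emph{marked} nodes that is avoided by some path to the apex. Unqualified, ``critical'' means critical for $(\mathit{apex},M)$. The \emph{default} value of a half is $\mu$ at a marked node and $0^r$ at a critical node.

An assignment is \emph{$(s,d)$-tame} if, for some such $M$ with $|M|\le s$, it assigns only variables of marked and critical nodes, and at most $d$ assigned bits of each half differ from the default. Subsets of an $(s,d)$-tame assignment are $(s,d)$-tame.

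\begin{lemma}\label{lem:tame}
Let $\tau$ be $(s,d)$-tame, and let $x$ be an unassigned variable.
\begin{enumerate}
\item[(a)] If the node of $x$ is marked or critical, giving $x$ its default value keeps $\tau$ $(s,d)$-tame. Otherwise, either value makes it $(s+1,\max(d,1))$-tame. In all cases, either value makes it $(s+1,d+1)$-tame.
\item[(b)] $|\tau|\le 2r(2s+1)$.
\item[(c)] If $d\le\delta$ and, with primes erased, at most two literals of $C$ are not false under $\tau$, then $C$ is blank.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), mark the node of $x$ if it is neither marked nor critical. Part (b) follows from Lemma~\ref{lem:crit}. In (c), a label spelled by $C$ would be within distance $\delta+2\le2\delta$ of $\mu$ or of $0^r$.
\qed
\end{proof}

\subsection{Barriers}

A sequence of clauses is \emph{$b$-shielded from} $\tau$ if it can be cut into at most $b$ consecutive \emph{periods} with the following property. For each period there is a literal $\ell$, false under $\tau$ and possibly $0$, such that no clause of the period spells $\lambda(\ell)$. Shielding from $\tau$ implies shielding from its extensions. For $b\ge1$ it is also preserved when blank clauses are appended.

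The next proposition says that a solver cannot refute $\tau$ while it disagrees with $\tau$, unless the point of disagreement changes many times.

\begin{proposition}\label{prop:barrier}
Suppose that a run on $F_k$ or $F'_k$ has recorded at most $2^k$ clauses, and that they are $(k^3/2)$-shielded from an $(m,\delta)$-tame assignment $\tau$. Then $\tau$ falsifies no clause of $\Inst$.
\end{proposition}
\begin{proof}
Let $M$ witness tameness. Extend $\tau$ by default values to all marked and critical nodes, and call the other nodes \emph{plain}.

Divide layers $1,\ldots,L$ into $k^3$ bands of $k^2$ layers. By Lemma~\ref{lem:crit}, the critical nodes all lie in the top band. So at least $k^3-m-1\ge k^3/2$ bands contain only plain nodes. Give each period one of these bands as its \emph{barrier}, with later periods receiving higher bands. The \emph{colour} of a node in the barrier of a period with literal $\ell$ is $\lambda(\ell)$. Every other plain node has colour $1^r$.

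\smallskip\noindent\emph{A restriction.}
We remove wide clauses by a random restriction, as in~\cite{BP}. Independently at each plain node, pick one half uniformly and set it uniformly to $0^r$ or $1^r$. The other half is \emph{live}. Each literal of a plain node becomes true with probability $1/4$. A clause that mentions at least $3k$ plain nodes therefore stays unsatisfied with probability at most $(3/4)^{3k}<2^{-k}$. Fix an outcome $\theta\supseteq\tau$ that satisfies all such recorded clauses.

\smallskip\noindent\emph{Tests.}
Let $Q$ be a path to the apex that avoids $M$. A \emph{test with path $Q$} is a total extension of $\theta$ in which the live half of a plain node equals its colour if the node is on $Q$, and differs from its colour in exactly one bit otherwise.

By the distances between the chosen words, marked nodes are cold, critical nodes are hot, and a plain node is hot exactly when it is on $Q$. So the hot nodes of a test are those of $Q$.

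A test satisfies every trap. Indeed, a half is within distance $2$ of $\lambda(\ell)$, for $\ell\neq0$, only if $\lambda(\ell)$ is a colour, and then $\ell$ is false under $\tau$. Hence the only input clause that a test falsifies is a source clause, which mentions all variables of the source of $Q$.

\smallskip\noindent\emph{The invariant.}
Call $\pi\supseteq\theta$ \emph{$H$-safe} if it is contained in a test such that every plain node of the test's path in layers $0,\ldots,H$ has a live bit unassigned by $\pi$. Let $I(H)$ be the statement that no $H$-safe assignment falsifies a clause of $\Inst$.

Initially $I(0)$ holds, and $I(H)$ implies $I(H')$ for $H'\ge H$. Also, $\theta$ is $H$-safe for every $H$. It therefore suffices to show that a period whose barrier consists of layers $H+1,\ldots,H+k^2$ preserves $I(H)$.

Suppose that $I(H)$ holds just before $C$ is recorded in this period, and that an $H$-safe $\pi$ falsifies $C$. Fix a test witnessing safety, with path $Q$, and let $u$ be the node of $Q$ in layer $H+k^2$. Since $\theta$ does not satisfy $C$, the clause mentions fewer than $3k$ plain nodes. Moreover, \emph{$C$ omits a live bit at every node of $Q$ below $u$}. In layers up to $H$ this follows from safety. In the barrier it holds because $C$ does not spell the colour.

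Let $M'$ initially consist of $M$ and the plain nodes off $Q$, in layers below $u$, that $C$ mentions. Then take in turn the nodes of $Q$ below $u$ that $C$ mentions, and add each to $M'$ unless it is currently critical for $(u,M')$. At the end, some path to $u$ avoids $M'$, and $|M'|<m+3k<k^2$. By Lemma~\ref{lem:crit}, all nodes critical for $(u,M')$ lie in the barrier.

Extend $\theta$ to $\pi^*$ by assigning live halves as follows:
\begin{itemize}
\item in the layer of $u$ and above, and at plain nodes of $M'$ off $Q$, copy the test;
\item at nodes of $M'$ on $Q$, use the colour with one bit flipped, choosing a bit that $C$ omits;
\item at nodes critical for $(u,M')$, use the colour.
\end{itemize}
Every variable of $C$ has the same value as in the test, so $\pi^*$ falsifies $C$.

Take a path to $u$ that avoids $M'$, and continue it along $Q$. Then $\pi^*$ is contained in a test with this path, and the path's live halves in layers up to $H$ are wholly unassigned. So $\pi^*$ is $H$-safe.

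Now let $z$ be any literal unassigned by $\pi^*$. Its node lies below $u$ and is not critical for $(u,M')$, so the path can be chosen to avoid this node too. Some word at distance $1$ from the node's colour agrees with $z$. Hence $\pi^* z$ is $H$-safe as well.

By $I(H)$, neither $\pi^*$ nor any $\pi^* z$ falsifies a clause, so $\pi^*$ is closed. But $\lnot C\subseteq\pi^*$, so UP does not refute $\lnot C$, and $C$ cannot be recorded.
\qed
\end{proof}

\subsection{The Power of Backjumping Runs}

\begin{proposition}\label{prop:jump}
Every backjumping refutation of $F_k$ with at most $R$ restarts records more than $2^k$ clauses. So does every propagating backjumping refutation of $F'_k$ with at most $R$ restarts.
\end{proposition}
\begin{proof}
Suppose that at most $2^k$ clauses are recorded. The restarts divide the run into phases, numbered from $0$ to at most $R$. Put $s_j=m-j(k+3)$ and $d_j=\delta-3j$. Consider the statement
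\begin{quote}
$E_j$: every $(s_j,d_j)$-tame assignment has an $(m,\delta)$-tame extension from which the clauses recorded before phase $j$ are $j$-shielded.
\end{quote}
$E_0$ is trivial. Assuming $E_j$ with $j\le R$, we show that phase $j$ does not record $\square$ and that $E_{j+1}$ holds. This gives a contradiction.

At a moment of phase $j$, call $\tau$ \emph{guarded} if the clauses recorded so far in this phase are $(|\tau|+1)$-shielded from $\tau$. Since $R+2r(2m+1)+1\le k^3/2$, the statement $E_j$ and Proposition~\ref{prop:barrier} give:
\begin{equation}
\text{A guarded $(s_j,d_j)$-tame assignment falsifies no clause of $\Inst$.}\tag{$*$}
\end{equation}

A \emph{checkpoint} is a moment of the phase at which the trail is guarded and $(s_j-2,d_j-2)$-tame, contains the twin of each of its literals, and has only left literals that were decided at checkpoints. The start of the phase is a checkpoint. We establish four facts.

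\smallskip\noindent\emph{(A) In $F'_k$, let $\rho$ be the trail of a checkpoint, and let the current trail $\rho y$ be guarded. Then only an Assert of $y'$ can lengthen it.}

Decide is barred because a binary clause linking $y$ to $y'$ is unit. Asserting $z\ne y'$ would require the consistent assignment $\rho y\,\lnot z$ to falsify a clause, contrary to~$(*)$.

\smallskip\noindent\emph{(B) Let $y$ be decided at a checkpoint with trail $\rho$. While $y$ stays on the trail, no newly recorded clause spells $\lambda(y)$, and so $\rho\,\lnot y$ is guarded. A cut at $y$ must append $\lnot y$ or its twin, and requires $\rho y$ to falsify a clause.}

Clauses recorded with trail $\rho y$ or $\rho yy'$ are blank, by Lemma~\ref{lem:tame}(c). In $F'_k$, fact (A) shows that $y'$ is the next literal. It is right, so no cut is made at it. Lemma~\ref{lem:trap} thus applies to all longer trails. The clauses recorded since the decision form one additional period for $\rho\,\lnot y$.

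If a cut at $y$ appended any other literal $z$, then $\rho\,\lnot y\,\lnot z$ would be consistent, guarded and $(s_j,d_j)$-tame. It would falsify a clause, contrary to~$(*)$. We call a cut at $y$ the \emph{flip} of $y$.

\smallskip\noindent\emph{(C) After a checkpoint with trail $\rho$, the run only records blank non-empty clauses until it restarts or decides some $y$. That literal can leave the trail only by a restart or by its flip. If $\rho y$ is $(s_j-2,d_j-2)$-tame, the decision is followed by a checkpoint for $\rho y$, unless a restart comes first. The same holds for the flip and $\rho\,\lnot y$.}

By (B), there is no cut inside a prefix that falsifies no clause and whose left literals were decided at checkpoints. While the trail is $\rho$, recorded clauses are blank, so $\rho$ stays guarded. Then $(*)$ excludes $\square$, cuts, and Asserts without a cut.

While $y$ is on the trail, $\rho\,\lnot y$ is guarded, so there is no cut inside $\rho$. Finally, $\rho y$ is guarded just after the decision, and $\rho\,\lnot y$ just after the flip. In $F'_k$ they stay guarded and uncut until the twin is appended, as in (A).

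\smallskip\noindent\emph{(D) Let a checkpoint have an $(s_j-2-i,\,d_j-2)$-tame trail $\rho$, where $i\ge0$. If $\rho$ falsifies a clause at a later moment of the phase, at least $2^i$ clauses are recorded in between.}

For $i=0$ this follows from $(*)$. For $i>0$, use induction on the number of unassigned variables. Let $t$ be the first moment at which $\rho$ falsifies a clause. By (C), some $y$ is decided before $t$. By (B) and $(*)$, it is also flipped before $t$. So $\rho y$ falsifies a clause by the time of the flip, and $\rho\,\lnot y$ does so at time $t$.

If the node of $y$ is marked or critical, apply the induction hypothesis to whichever of $\rho y$ and $\rho\,\lnot y$ uses the default value. Otherwise apply it to both, with $i-1$; this is allowed by Lemma~\ref{lem:tame}(a), as $d_j-2\ge1$. The two time intervals are disjoint, which proves (D).

\smallskip
Suppose now that $y$ is decided at a checkpoint with an $(s_{j+1},d_{j+1})$-tame trail $\rho$. Then $\rho y$ is $(s_j-2-k,\,d_j-2)$-tame. By (B) and (D), flipping $y$ would require $2^k$ recorded clauses besides $\square$. So $y$ stays on the trail until the phase ends.

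Let $\tau$ be $(s_{j+1},d_{j+1})$-tame. Follow the phase from its start for as long as its decisions belong to $\tau$. By (C), they are made at checkpoints, and only blank clauses are recorded. If no other decision occurs, put $\tau^*=\tau$. Otherwise let $y$ be the first decision outside $\tau$, and put $\tau^*=\tau\,\lnot y$. As $y$ stays to the end, (B) shows that no clause of the phase spells $\lambda(y)$.

In both cases $\tau^*$ is $(s_j,d_j)$-tame, and the whole phase is $1$-shielded from it. Applying $E_j$ to $\tau^*$ gives $E_{j+1}$. Taking $\tau=\emptyset$ and applying $(*)$ to $\tau^*$ shows that the phase does not record $\square$.
\qed
\end{proof}

\subsection{The Power of Chronological Runs}

For chronological runs, the bound survives exponentially more restarts.

\begin{proposition}\label{prop:chrono}
Every chronological refutation of $F_k$ with at most $k$ restarts records more than $2^k$ clauses.
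\end{proposition}
\begin{proof}
Suppose that at most $2^k$ clauses are recorded. A \emph{commitment of rank $s$}, for $s\le 2k+1$, is an $(s,1)$-tame assignment that assigns all variables of its marked and critical nodes. It has fewer than $W=2r(4k+3)+1$ literals.

If the recorded clauses are $(k^3/2)$-shielded from a commitment $\gamma$, then $\gamma$ is closed. To see this, apply Proposition~\ref{prop:barrier} to $\gamma$ and to its extensions by one literal. While $\gamma$ is closed, a chronological run cannot cut inside a prefix contained in $\gamma$. Any literal asserted directly after such a prefix belongs to $\gamma$.

A \emph{position for} $\gamma$ is a moment at which the trail $\rho$ is contained in $\gamma$ and the recorded clauses are $(jW+|\rho|+1)$-shielded from $\gamma$, where $j$ counts the restarts so far. Note that $(k+1)W+1\le k^3/2$. The start of the run is a position for the commitment of rank $0$.

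Clauses recorded at a position are blank. Hence every move from a position leads to another position for $\gamma$, except a decision $y\notin\gamma$. Consider such a decision, and let $\gamma^-$ be a commitment containing $\gamma\,\lnot y$.

By Lemmas~\ref{lem:trap} and~\ref{lem:tame}(c), the clauses recorded while $y$ is on the trail form one additional period for $\gamma^-$. So $\gamma^-$ stays closed during this time. Then $y$ is removed by a restart, or by a cut at $y$ that appends a literal of $\gamma^-$. Either way $jW+|\rho|$ has grown, and we reach a position for $\gamma^-$.

If $\lnot y\in\gamma$, we take $\gamma^-=\gamma$. Otherwise $y$ is unassigned by $\gamma$, and we call the decision \emph{fresh}. Since the run ends with $\square$, every position is followed by a fresh decision, and $\gamma$ stays closed until then.

For a fresh $y$ and rank $s\le2k$, mark the node of $y$ and complete $\gamma y$ and $\gamma\,\lnot y$ by default values. This gives commitments $\gamma^+$ and $\gamma^-$ of rank $s+1$. The moment after the decision is a position for $\gamma^+$.

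We claim the following: \emph{if, after a position for $\gamma$ of rank at most $2k+1-i$, UP comes to refute $\gamma$ before any further restart, then at least $2^i$ clauses are recorded in between.} For $i=0$ this holds because $\gamma$ is closed at the position.

For $i>0$, let $y$ be the next fresh decision. As $\gamma^-\supseteq\gamma$ stays closed while $y$ is on the trail, $y$ is removed before UP refutes $\gamma$. The removal is a cut at $y$, so by then UP refutes $\gamma^+$. Apply the claim for $i-1$ to $\gamma^+$ before the cut and to $\gamma^-$ after it. This proves the claim.

Now consider a fresh decision $y$ for a commitment of rank at most $k$. A cut at $y$ would, by the claim for $\gamma^+$, require $2^k$ recorded clauses besides $\square$. So $y$ is removed by a restart, and we continue with $\gamma^-$. Starting from rank $0$, we find $k+1$ restarts, a contradiction.
\qed
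\end{proof}

\section{A Modern SAT Solver, One Enhancement at a Time}
\label{sec:enh}

All formulas below have size $N\le k^c$ for a constant $c$. The statements of the introduction follow with $\varepsilon=1/(2c)$.

\subsection{Boolean Constraint Propagation (BCP)}

The traps of $F'_k$ affect only a solver that assigns twins, and BCP forces it to do so.

\begin{theorem}\label{th:bcp}
If $\BCP\notin X$, then $\Sol X$ refutes $F'_k$ with $k^{O(1)}$ decisions and no restarts. If $\BCP\in X$, then $\Sol X$ needs at least $2^k$ decisions, even with $R$ restarts. Moreover, $P_k$ has an ordered resolution refutation of size $k^{O(1)}$.
\end{theorem}
\begin{proof}
The lower bound follows from Lemma~\ref{lem:runs} and Proposition~\ref{prop:jump}.

For the upper bound, let the solver assign whole nodes, bit by bit, starting with the apex. After a hot node $v$, it continues with the left predecessor $u$ of $v$. If $u$ turns out to be cold, it continues with the right predecessor $w$. This rule fails to name a next variable only when a clause of $P_k$ is falsified. No twin is ever assigned, so the input clauses outside $P_k$ are never falsified.

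Let $\mathcal K$ consist of the following clauses:
\begin{enumerate}
\item[(i)] $[\mathit{apex}\ne p]$, for any $p$ with $|p|\le 2r$;
\item[(ii)] $[v\ne p]$, where every completion of $p$ to $2r$ bits is hot (so $|p|>r$);
\item[(iii)] $[v\ne\alpha]\lor[uw\ne p]$, where $v$ has predecessors $u,w$, the value $\alpha$ is hot, $1\le|p|\le4r$, and the first $2r$ bits of $p$ are cold if $|p|>2r$.
\end{enumerate}
Then $P_k\subseteq\mathcal K$ and $|\mathcal K|=k^{O(1)}$. Suppose that a clause of $\mathcal K$ is falsified by a trail that follows our rule, and mentions its last variable. Then the clause negates a suffix of the trail. This suffix has at least two literals or is the whole trail.

We claim that the backtracking clause always belongs to $\mathcal K$ and, unless the trail is empty, mentions its last variable. This holds at the start of a conflict analysis, because the trail without its last literal falsifies no clause.

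In a resolution step, the two premises negate suffixes of trails that differ only in the last literal. The resolvent is therefore the longer premise without its last literal. If a premise has type (i), so does the resolvent. If a premise has type (iii), the resolvent has type (iii) or is $[v\ne\alpha]$. If both have type (ii), so does the resolvent. By the bound on the length of the suffix, the resolvent mentions the new last variable. This proves the claim.

Thus the backtracking clause mentions the last two variables of any trail of length at least two. No literal is skipped, and neither NCB nor CDB has any effect. The solver traverses a binary tree whose internal nodes are its decisions.

Call a decision \emph{immediate} if it falsifies a clause of $\Inst$ at once. The flip of any other decision records a new member of $\mathcal K$. Indeed, that clause was absent when the decision was made, and the clauses recorded in between mention later variables. So at most $|\mathcal K|$ decisions are not immediate.

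The first child of an immediate decision is a leaf. These decisions therefore form at most $2|\mathcal K|+1$ chains, each of length at most $n$. The total is $k^{O(1)}$.

Finally, order the variables by descending layer, then from left to right, then by bit. Every pivot above is the last variable of both premises, and there is one resolution step per decision. So these steps form an ordered refutation of $P_k$ of size $k^{O(1)}$.
\qed
\end{proof}

A solver without BCP may still choose to propagate. Hence, without restarts, removing BCP makes each of the four solvers that have it strictly stronger.

\subsection{Non-Chronological Backtracking (NCB)}

A \emph{return} is an operation that removes all blocks from the trail and keeps the initial segment. The next lemma is the argument of~\cite{PD,AFT}, which we repeat for the present solvers. It concerns only clauses and literals over the variables of $F_k$.

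\begin{lemma}\label{lem:absorb}
There is a number $q=k^{O(1)}$ with the following property. Suppose that a solver with BCP and NCB, with or without CDB, may return whenever it is about to make a free decision. Then it can refute $F_k$ with at most $q$ returns and $k^{O(1)}$ decisions.
\end{lemma}
\begin{proof}
Say that $C$ is \emph{absorbed at} $\ell\in C$ if every closed assignment that falsifies $C\setminus\{\ell\}$ contains $\ell$. It is \emph{absorbed} if this holds at all its literals. Input clauses are absorbed, and recording preserves absorption.

We absorb, in order, the clauses of the short refutation of $P_k\subseteq F_k$. Let $C$ be a resolvent of absorbed clauses. No closed assignment falsifies $C$, since it would contain both literals of the pivot. If $C=\square$, there is no closed assignment at all, so the solver stops before making another free decision.

Otherwise, suppose that $C$ is not absorbed at $\ell$. Then UP from $\lnot(C\setminus\{\ell\})$ ends in a closed assignment $\pi$ that leaves $\ell$ unassigned. Return, and decide in turn those literals of $\lnot(C\setminus\{\ell\})$ that BCP has not yet assigned. The trail becomes $\pi$. Now decide $\lnot\ell$. Propagation must end in a conflict.

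Since $\pi$ is closed, the falsified clause and every parent in the last block mention at least two variables of that block. Conflict analysis therefore stops in this block, and records a clause that is unit under $\pi$. So UP from $\lnot(C\setminus\{\ell\})$ now assigns more literals or reaches a conflict. After at most $n$ such rounds, $C$ is absorbed at $\ell$.

Take $q$ to be $n^2$ times the size of the refutation. A round has at most $n$ free decisions. Between two free decisions there are $O(n^2)$ forced ones, since every conflict analysis other than a plain propagation removes a block.
\qed
\end{proof}

Following~\cite{BS}, we obtain returns from a satisfiable formula over new variables. Let
\[
G_1=\bigwedge_{i\le q}a_i,\qquad G_2=\bigwedge_{i\le q}(a_i\lor b_i)\land(a_i\lor\lnot b_i).
\]

\begin{theorem}\label{th:ncb}
Let $G=G_2$ if $\BCP\in X$, and $G=G_1$ otherwise. If $\NCB\in X$, then $\Sol X$ refutes $F_k\land G$ with $k^{O(1)}$ decisions and no restarts. If $\NCB\notin X$, then $\Sol X$ needs at least $2^k$ decisions, even with $k$ restarts.
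\end{theorem}
\begin{proof}
With NCB, the solver returns by deciding $\lnot a_i$ for an unused $i$. In $G_1$ this falsifies the clause $a_i$. In $G_2$, propagation and one resolution step produce that clause. NCB then removes all blocks and appends $a_i$ to the initial segment. Lemma~\ref{lem:absorb} gives the upper bound; a solver without BCP propagates by choice on the variables of $F_k$.

Now let $\NCB\notin X$. Every clause of $\Inst$ is over the variables of $F_k$ or over those of $G$. Each clause of the second kind contains some $a_i$, and no clause contains $\lnot a_i$. So a conflict in $G$ needs a decision $\lnot a_i$.

In $G_1$, or when it is forced, this decision is flipped at once. If it is free in $G_2$, the only unit clauses are the two containing $a_i$, and it is flipped directly after the propagation on $b_i$. Thus conflicts in $G$ never remove a literal of $F_k$.

Erase the literals and clauses of $G$. As in Lemma~\ref{lem:runs}, what remains is a run on $F_k$. Consider one of its cuts, which keeps $\rho$ and first removes $y$. The flipped literal is $y$ or a later right literal of the same original block. So the parents propagate it from $\rho y$, and the backtracking clause is falsified. Hence the run is chronological, and Proposition~\ref{prop:chrono} applies.
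\qed
\end{proof}

A geometric restart schedule makes $O(\log T)$ restarts in $T$ conflicts. With any fixed schedule of this kind, a solver without NCB therefore still needs $2^{\Omega(k)}$ decisions on these formulas.

\subsection{1UIP-based Conflict-Directed Backjumping (CDB)}

The 1UIP clause can be stronger than the last-UIP clause, and can thereby use up many backjumps at once. Over new variables, let
\[
G_3=(\lnot e\lor f)\land(\lnot e\lor\lnot f)\land\bigwedge_{i\le q}(\lnot c_i\lor e).
\]

\begin{theorem}\label{th:cdb}
$\Sol{\BCP,\NCB}$ refutes $F_k\land G_3$ with $k^{O(1)}$ decisions and no restarts. $\Sol{\BCP,\NCB,\CDB}$ needs at least $2^k$ decisions, even with $R-1$ restarts.
\end{theorem}
\begin{proof}
Without CDB, the solver returns by deciding an unused $c_i$. BCP assigns $e$ and then a value to $f$, and a conflict follows. The backtracking clause becomes $\lnot e$ and then $\lnot c_i$. Only $\lnot c_i$ is recorded, and NCB appends it to the initial segment. The other variables of $G_3$ remain available, so Lemma~\ref{lem:absorb} applies.

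Now consider the solver with CDB. Under NCB, a right literal joins the initial segment or a block that contains another variable of its parent. So each block lies entirely over $F_k$ or entirely over $G_3$. After the literals of $G_3$ are erased, every cut caused by a clause over $F_k$ is therefore still at a left literal.

It remains to examine cuts caused by $G_3$. A free decision $\lnot c_i$, $\lnot e$, $f$ or $\lnot f$ propagates within its own block and reaches no conflict. A free decision $c_i$ or $e$ is possible only when $e$ and $f$ are unassigned, because the trail is closed. It leads to the backtracking clause $\lnot e$. Either $e$ is left or CDB makes it left. So $\lnot e$ is recorded, and NCB removes all blocks.

From then on, $\lnot e$ and all the $\lnot c_i$ are in the initial segment before any free decision, also after a restart. Hence $G_3$ causes at most one cut. We imitate it by a Restart, followed by Asserts that rebuild the initial segment. This gives a backjumping refutation of $F_k$ with at most $R$ restarts, and Proposition~\ref{prop:jump} applies.
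\qed
\end{proof}

\begin{corollary}
Without restarts, no two of the eight solvers that differ in BCP or in NCB are polynomially equivalent. Chaff's engine is polynomially equivalent to none of the other seven.
\end{corollary}
\begin{proof}
Theorem~\ref{th:bcp} separates solvers that differ in BCP. Theorem~\ref{th:ncb} separates those that agree in BCP and differ in NCB. Theorem~\ref{th:cdb} covers the one remaining comparison with Chaff's engine.
\qed
\end{proof}

\section{Conclusions}

Without clause recording, adding BCP, NCB or 1UIP-based CDB to the skeleton changes its inference power by at most a polynomial. With recording and few restarts, each can change it exponentially. The common cause is that a solver which stops at conflicts can be kept from learning about assignments that disagree with its trail. BCP can put the obstructing literals on the trail, NCB can remove them, and CDB can use up the occasions for removing them.

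The formulas are artificial, and we have not tried to optimize $\varepsilon$. The results do not contradict the practical advantage of 1UIP learning studied in~\cite{DHN}, or the gains from combining the two forms of backtracking~\cite{NR}.

We have not determined whether NCB can also do exponential damage, whether CDB can also give an exponential gain, or what CDB does when BCP or NCB is absent. It also remains to decide whether backjumping solvers, like chronological ones, sometimes need polynomially many restarts.

\begin{thebibliography}{99}

\bibitem{AFT} Atserias, A., Fichte, J.K., Thurley, M.: Clause-learning algorithms with many restarts and bounded-width resolution. J. Artif. Intell. Res. 40 (2011)

\bibitem{BKS} Beame, P., Kautz, H., Sabharwal, A.: Towards understanding and harnessing the potential of clause learning. J. Artif. Intell. Res. 22 (2004)

\bibitem{BP} Beame, P., Pitassi, T.: Simplified and improved resolution lower bounds. In: FOCS (1996)

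\bibitem{BS} Beame, P., Sabharwal, A.: Non-restarting SAT solvers with simple preprocessing can efficiently simulate resolution. In: AAAI (2014)

\bibitem{BW} Ben-Sasson, E., Wigderson, A.: Short proofs are narrow -- resolution made simple. J. ACM 48(2) (2001)

\bibitem{BBJ} Bonet, M.L., Buss, S., Johannsen, J.: Improved separations of regular resolution from clause learning proof systems. J. Artif. Intell. Res. 49 (2014)

\bibitem{BHJ} Buss, S.R., Hoffmann, J., Johannsen, J.: Resolution trees with lemmas: Resolution refinements that characterize DLL algorithms with clause learning. Log. Methods Comput. Sci. 4(4) (2008)

\bibitem{Cook} Cook, S.A.: An observation on time-storage trade off. J. Comput. Syst. Sci. 9(3) (1974)

\bibitem{DLL} Davis, M., Logemann, G., Loveland, D.: A machine program for theorem-proving. Commun. ACM 5(7) (1962)

\bibitem{DHN} Dershowitz, N., Hanna, Z., Nadel, A.: Towards a better understanding of the functionality of a conflict-driven SAT solver. In: SAT (2007)

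\bibitem{DN} Dershowitz, N., Nadel, A.: From total assignment enumeration to modern SAT solver. arXiv:1110.5867 (2011)

\bibitem{HBPV} Hertel, P., Bacchus, F., Pitassi, T., Van Gelder, A.: Clause learning can effectively p-simulate general propositional resolution. In: AAAI (2008)

\bibitem{LFVPG} Li, C., Fleming, N., Vinyals, M., Pitassi, T., Ganesh, V.: Towards a complexity-theoretic understanding of restarts in SAT solvers. In: SAT (2020)

\bibitem{GRASP} Marques-Silva, J.P., Sakallah, K.A.: GRASP: A search algorithm for propositional satisfiability. IEEE Trans. Comput. 48(5) (1999)

\bibitem{Chaff} Moskewicz, M.W., Madigan, C.F., Zhao, Y., Zhang, L., Malik, S.: Chaff: Engineering an efficient SAT solver. In: DAC (2001)

\bibitem{NR} Nadel, A., Ryvchin, V.: Chronological backtracking. In: SAT (2018)

\bibitem{PD} Pipatsrisawat, K., Darwiche, A.: On the power of clause-learning SAT solvers as resolution engines. Artif. Intell. 175(2) (2011)

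\bibitem{SVG} Samar, S., Vinyals, M., Ganesh, V.: An exponential separation between deterministic CDCL and DPLL solvers. In: SAT (2026). arXiv:2603.16156

\bibitem{Vinyals} Vinyals, M.: Hard examples for common variable decision heuristics. In: AAAI (2020)

\end{thebibliography}
\end{document}
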